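# Pairwise Hotelling Tests with an Unknown Dependence Tree: The Gaussian Minimax Rate Is $\sqrt p+p/n$ up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hotelling's $T^2$ test measures a mean shift in Mahalanobis distance, but it cannot be computed once the dimension $p$ reaches the sample size $n$. We ask how much of its power can be recovered when the dependence is sparse, arbitrarily strong and of unknown pattern. Consider normal data with $n\le p$ and $\log p=o(n)$, whose conditional independence graph is an unknown forest. We show that the smallest uniformly detectable noncentrality parameter has order $\sqrt p+p/n$, up to a factor $\log^3p$ in the second term. No condition is placed on eigenvalues, degrees or edge strengths. The upper bound is attained by a test built from pairwise Hotelling statistics, which controls its level in finite samples and needs no screening threshold. If $p\log^6p=o(n^2)$, its limiting worst-case power equals that of the oracle who knows the covariance matrix. If $p/n^2\to\infty$, every test has trivial worst-case power at the oracle's scale, although oracle power remains attainable when the forest is known. Up to logarithms, exhaustive search attains the same rate for unknown graphs of bounded treewidth, and for all covariance matrices within a constant spectral factor of such models.

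## 1 Introduction

Let $X_1,\dots,X_n$ be independent $N_p(\mu,\Sigma)$ vectors, where $\Sigma$ is positive definite. The one-sample problem is to test, at a fixed level $\alpha\in(0,1)$,
$$H_0:\mu=\mu_0\qquad\text{versus}\qquad H_1:\mu\ne\mu_0. \tag{1.1}$$
Put $\theta=\sqrt n(\mu-\mu_0)$. The power of Hotelling's test is governed by the noncentrality parameter $\|\theta\|_\Sigma^2=\theta^\top\Sigma^{-1}\theta$. An oracle who knows $\Sigma$ can use $n(\bar X-\mu_0)^\top\Sigma^{-1}(\bar X-\mu_0)$ in any dimension. At $\|\theta\|_\Sigma^2=h\sqrt{2p}$, its power converges as $p\to\infty$ to
$$\Phi(h-z_\alpha), \tag{1.2}$$
where $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. This test is most powerful against the uniform mixture on a Mahalanobis sphere, so no test has larger worst-case power.

When $\Sigma$ is unknown and $p\ge n$, the available methods fall into three groups.

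1. Some discard the correlations (Bai and Saranadasa, 1996; Srivastava and Du, 2008; Chen and Qin, 2010). Others regularize or project the sample covariance matrix (Lopes et al., 2011; Li et al., 2020). These tests do not attain (1.2) in general.

2. Some estimate a structured precision matrix. Cai et al. (2014) treat sparse shifts under eigenvalue bounds. Li et al. (2017) match the oracle's signal-to-noise ratio when the eigenvalues are bounded and the Cholesky factor is bandable in a known order. Yang et al. (2024) use a linear combination of given matrices, and Djordjilović and Chiogna (2022) work with a given decomposable graph.

3. Hu, Tong and Genton (2020) let the data select strongly correlated pairs, and add up the bivariate Hotelling statistics of those pairs. They derive the limiting power assuming bounded eigenvalues, mixing, boundedly many strong neighbors, and a gap in the correlations around the screening threshold. They do not compare this power with the best possible.

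The third approach raises the question studied here: can pairs chosen from the data deliver the oracle's power, and what does it cost not to know the right pairs? The natural setting is a precision matrix whose graph is a forest, because the oracle statistic is then an exact combination of bivariate and univariate statistics. For normal data with $n\le p$ and $\log p=o(n)$, we prove the following.

- On an unknown forest, a pairwise test is uniformly consistent when $\|\theta\|_\Sigma^2\gg\sqrt p+p\log^3p/n$. It attains (1.2) when $p\log^6p=o(n^2)$.
- No test has nontrivial worst-case power over forests at separation $o(\sqrt p+p/n)$.
- If the forest is known, (1.2) is attainable throughout the range $\log p=o(n)$. The term $p/n$ is therefore caused by the unknown graph.
- Up to logarithms, the rate $\sqrt p+p/n$ extends to bounded treewidth and to constant spectral perturbations, provided $\log^3p=o(n)$. The tests for these extensions use exhaustive search.

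The lower bound comes from variables with many weak neighbors. Such a hub can be predicted very accurately from its neighbors, so a small shift in its mean is large in Mahalanobis distance. Yet the sample need not reveal which variables are hubs. The ratio $p/n^2$ also appears in Wang (2027), who proves a loss of power in spiked models for tests based on one nonnegative quadratic form. Our bound concerns a different model and applies to all tests.

For the upper bound, the closest work concerns the tree estimator of Chow and Liu (1968). Its Kullback–Leibler error for Gaussian trees is $O(p\log p/n)$ (Wang et al., 2024; Gayen et al., 2024), following Bhattacharyya et al. (2021) in the discrete case. This alone does not protect power, since the error could erase the direction of $\theta$. We bound the reverse divergence as well. We then prove a deterministic inequality showing that any shift whose length is badly distorted must be visible in a small marginal.

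Section 2 treats the one-sample problem, Section 3 treats the two-sample problem, and Section 4 concludes. The proofs are in the Appendices.

## 2 One-Sample Test

The graph of $\Sigma$ joins $i\ne j$ when $(\Sigma^{-1})_{ij}\ne0$. Let $\mathcal T_1$ be the set of all positive definite matrices whose graph is a forest. For a matrix $A$ with principal submatrices $A_I$, define the local norm
$$\|z\|_{A,u}^2=\max_{|I|\le u}z_I^\top A_I^{-1}z_I .$$
For a test $\psi$ and a class $\mathcal C$ of covariance matrices, put
$$\operatorname{Power}(\psi,\mathcal C,\Delta)=\inf\{\mathbb E\psi:\ \Sigma\in\mathcal C,\ \|\theta\|_\Sigma^2\ge\Delta\}.$$
We say that $\psi$ has *oracle power* on $\mathcal C$ if $\operatorname{Power}(\psi,\mathcal C,h\sqrt{2p})\to\Phi(h-z_\alpha)$ for every fixed $h>0$.

### 2.1 A pairwise Hotelling statistic on a spanning tree

Let $Z_0=\sqrt n(\bar X-\mu_0)$, and let $Z_1,\dots,Z_{n-1}$ be the Helmert contrasts of the sample. These vectors are independent, with $Z_0\sim N(\theta,\Sigma)$ and $Z_l\sim N(0,\Sigma)$ for $l\ge1$. Set
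$$m=\lfloor n/2\rfloor,\qquad S=\frac1m\sum_{l=1}^mZ_lZ_l^\top,\qquad \mathcal R=\{m+1,\dots,n-1\},\qquad N=n-m.$$
Only the contrasts are split. The vector $Z_0$ uses every observation.

Let $\hat E$ be the Chow–Liu tree, that is, a maximum spanning tree for the absolute correlations of $S$. Define
$$Q(z)=\sum_{ij\in\hat E}z_{\{i,j\}}^\top S_{\{i,j\}}^{-1}z_{\{i,j\}}-\sum_{i=1}^p\{\deg_{\hat E}(i)-1\}\frac{z_i^2}{S_{ii}},\qquad M(z)=\|z\|_{S,2}^2. \tag{2.1}$$
The first expression is the clique–separator formula for a tree (Lauritzen, 1996). Unlike the statistic of Hu et al. (2020), it needs no threshold, and it corrects for variables that occur in several pairs. The second is the largest pairwise Hotelling statistic. It serves as a power enhancement component in the spirit of Fan et al. (2015).

The test $\psi_{\rm P}$ rejects when
$$M(Z_0)>\max_{l\in\mathcal R}M(Z_l)\qquad\text{or}\qquad \#\{l\in\mathcal R:Q(Z_l)\ge Q(Z_0)\}\le\alpha N-2. \tag{2.2}$$
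It takes $O(np^2)$ operations. Calibration by reserved contrasts is also used by Wang (2027).

Under $H_0$, the vectors indexed by $\{0\}\cup\mathcal R$ are exchangeable given $Z_1,\dots,Z_m$. If $\alpha N\ge1$ and $m\ge2$, the two events in (2.2) therefore have probabilities at most $1/N$ and $\alpha-1/N$. So the level is at most $\alpha$ for **every** $\Sigma$, whatever its graph. The same argument applies to any $Q$ and $M$ constructed from $Z_1,\dots,Z_m$.

### 2.2 Asymptotic results

We use one condition on the dimension.

**(C1)** $n\to\infty$, $n\le p$ and $\log p=o(n)$.

**Theorem 2.1.** *Assume (C1).*

*(i) If $p\log^6p=o(n^2)$, then $\psi_{\rm P}$ has oracle power on $\mathcal T_1$.*

*(ii) If $\Delta/(\sqrt p+p\log^3p/n)\to\infty$, then $\operatorname{Power}(\psi_{\rm P},\mathcal T_1,\Delta)\to1$.*

The proof is in Appendix B.1. Correlations may be arbitrarily close to $0$ or $\pm1$, so $\hat E$ need not recover the true graph. The next theorem shows that both terms in the rate are necessary.

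**Theorem 2.2.** *Assume (C1) and $\Delta=o(\sqrt p+p/n)$. Every sequence of tests $\psi$ with level $\alpha$ on $\mathcal T_1$ satisfies*
$$\limsup\operatorname{Power}(\psi,\mathcal T_1,\Delta)\le\alpha .$$

The proof, in Appendix B.2, uses only disjoint unions of stars. In particular, if $p/n^2\to\infty$, no test improves asymptotically on random guessing, in the worst case, at any fixed multiple of $\sqrt p$. The obstruction disappears when the graph is given.

**Theorem 2.3.** *Assume (C1). For each given spanning tree $E$, there is a level-$\alpha$ test with oracle power on the class of all $\Sigma$ whose graph is contained in $E$.*

The test and the proof are in Appendix B.3.

### 2.3 Graphs of bounded treewidth

A tree decomposition of a graph assigns sets of vertices, called bags, to the nodes of a tree. Each edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The treewidth is at most $k$ if bags of size at most $k+1$ suffice.

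Let $\mathcal T_k$, $k\ge1$, contain all $\Sigma$ whose graph has treewidth at most $k$. Examples are precision matrices of bandwidth $k$ in an unknown order, and unknown independent blocks of size $k+1$. For $\kappa\ge1$, define
$$\mathcal T_{k,\kappa}=\{\Sigma:\ \kappa^{-1}\Sigma_0\preceq\Sigma\preceq\kappa\Sigma_0\text{ for some }\Sigma_0\in\mathcal T_k\}.$$
This class requires no exact zeros. It includes every matrix with eigenvalues in $[1/\kappa,\kappa]$. Both $k$ and $\kappa$ may grow, subject to the following condition.

**(C2)** $k^2\log^3p=o(n)$.

Put $s=3k+3$ and $r=\lceil C_0s^2\log p\rceil$, where $C_0$ is the absolute constant in the proof of Lemma 2. Let $\operatorname{dist}_u(A,A')$ be the least $\epsilon\ge0$ such that
$$e^{-\epsilon}A_I\preceq A'_I\preceq e^{\epsilon}A_I\quad\text{for all }|I|\le u.$$
Choose $\hat\Sigma\in\mathcal T_k$ to minimize $\operatorname{dist}_u(S,\cdot)$ to within $1/n$. For measurability, take the first such matrix in an enumeration of the rational members of $\mathcal T_k$. Let $\psi_{k,u}$ be the test (2.2) with $Q(z)=z^\top\hat\Sigma^{-1}z$ and $M(z)=\|z\|_{S,r}^2$. For earlier use of small marginals in learning these graphs, see Narasimhan and Bilmes (2004).

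**Theorem 2.4.** *Assume (C1) and (C2), and put $\Lambda=p(k\log p)^4/n$.*

*(i) If $\Lambda=o(\sqrt p)$, then $\psi_{k,r}$ has oracle power on $\mathcal T_k$.*

*(ii) If $\Delta/(\sqrt p+\Lambda)\to\infty$, then $\operatorname{Power}(\psi_{k,r},\mathcal T_k,\Delta)\to1$.*

*(iii) Let $u=\lfloor n/\log^2p\rfloor$. If $\Delta/\{\kappa^6(k\log p)^5(\sqrt p+p/n)\}\to\infty$, then $\operatorname{Power}(\psi_{k,u},\mathcal T_{k,\kappa},\Delta)\to1$.*

The proof is in Appendix C.1. The test in (iii) does not use $\kappa$. Since $\mathcal T_1\subset\mathcal T_{k,\kappa}$, Theorem 2.2 supplies the lower bound. For example, if $n=p^{\omega+o(1)}\le p$ with $0<\omega\le1$, and $k\kappa=p^{o(1)}$, the critical value of $\|\theta\|_\Sigma^2$ over $\mathcal T_{k,\kappa}$ is
$$p^{\max(1/2,\ 1-\omega)+o(1)}.$$

## 3 Two-Sample Test

Consider independent samples of sizes $n_1$ and $n_2$ from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, and the hypothesis $\mu_1=\mu_2$. Put
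$$n=n_1+n_2-1,\qquad Z_0=\sqrt{\frac{n_1n_2}{n_1+n_2}}\,(\bar X-\bar Y),\qquad\theta=\mathbb EZ_0 .$$
Let $Z_1,\dots,Z_{n-1}$ be the Helmert contrasts of the two samples, and construct the tests as in Section 2.

**Theorem 3.1.** *With these definitions, the level guarantee and Theorems 2.1–2.4 hold for the two-sample problem.*

The proof is in Appendix C.2. The ratio $n_1/n_2$ is unrestricted.

## 4 Conclusion

For normal data on an unknown forest, pairwise Hotelling statistics suffice to attain the minimax separation up to logarithms. They recover the oracle's power until $p$ is within a logarithmic factor of $n^2$. When $p/n^2\to\infty$, no method can do so, and the reason is uncertainty about the graph.

We have not determined the exact logarithmic factors or the best dependence on $k$ and $\kappa$. We claim no efficient algorithm for Theorem 2.4, and all the testing results assume normality.

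## Appendix A: Some preliminary results

Throughout, $C$ denotes an absolute constant that may change between occurrences. We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

**Lemma 1.** *Assume (C1) and $u\log p=o(n)$. With probability tending to one, uniformly in $(\theta,\Sigma)$,*
$$\operatorname{dist}_u(S,\Sigma)\le C\sqrt{u\log p/n},\qquad\max_{0\le l<n}\|Z_l-\mathbb EZ_l\|_{\Sigma,u}^2\le Cu\log p.$$

*Proof.* The singular values of an $m\times u$ standard normal matrix lie within $\sqrt u+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). A standard normal $u$-vector has norm at most $\sqrt u+t$, except with probability $e^{-t^2/2}$. Whiten each marginal of size $u$ and take $t^2=6u\log p$. A union bound over at most $p^u$ sets and $n\le p$ vectors finishes the proof. ∎

**Lemma 2.** *For $\Sigma\in\mathcal T_k$ there is a square matrix $B$ with $B\Sigma B^\top=I_p$, whose rows $b_i^\top$ have at most $s$ nonzero entries, and which has the following property. Every set of at most $s$ coordinates is contained in a set $A$, $|A|\le r$, such that $\{b_j:j\in A\}$ is a basis of $\mathbb R^A$. For such a set,*
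$$\sum_{j\in A}(b_j^\top\theta)^2=\theta_A^\top\Sigma_A^{-1}\theta_A\le\|\theta\|_{\Sigma,r}^2. \tag{A.1}$$

*Proof.* By Bodlaender (1989), a graph of treewidth at most $k$ on $p\ge2$ vertices has a rooted tree decomposition with bags of size at most $3k+3$ and at most $C_0\log p$ bags on each path from the root. Here $C_0$ is absolute.

Let $t(i)$ be the highest bag containing $i$, and order the vertices by nondecreasing depth of $t(i)$. Suppose an earlier vertex $j$ shares a bag with $i$. Then $t(i)$ lies between $t(j)$ and that bag, so $j\in t(i)$. Hence Gaussian elimination of $\Sigma^{-1}$, from the last vertex to the first, creates nonzero entries only within bags. It gives $\Sigma^{-1}=B^\top B$ with $B$ triangular and $b_i$ supported in $t(i)$.

Given $I$ with $|I|\le s$, let $A$ be the union of the bags on the paths from the root to $t(i)$, $i\in I$. Then $|A|\le r$. If $j\in A$, then $t(j)$ lies on one of these paths, so $b_j\in\mathbb R^A$. These $|A|$ vectors are $\Sigma$-orthonormal, which proves the basis property and (A.1). ∎

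The next lemma is the main deterministic tool. The two matrices may have unrelated graphs.

**Lemma 3.** *Let $\Sigma,\Sigma'\in\mathcal T_k$. Put $J=\operatorname{tr}(\Sigma^{-1}\Sigma')+\operatorname{tr}(\Sigma'^{-1}\Sigma)-2p$ and $\Gamma=\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}$.*

*(i) We have $\|\Gamma\|_{\rm op}\le J+2$ and $\|\Gamma-I_p\|_F\le J+1$. For every $\theta$,*
$$\big|\,\|\theta\|_\Sigma-\|\theta\|_{\Sigma'}\big|\le\sqrt J\,\max\{\|\theta\|_{\Sigma,r},\|\theta\|_{\Sigma',r}\}. \tag{A.2}$$

*(ii) If $\operatorname{dist}_r(\Sigma,\Sigma')\le\epsilon\le1$, then $J\le3p\epsilon^2$.*

*(iii) If $r\le u\le p$ and $\operatorname{dist}_u(\Sigma,\Sigma')\le\log K$, then, with $\lambda=2sp/u$,*
$$\|\theta\|_\Sigma^2\le2rK\big(\|\theta\|_{\Sigma'}^2+\lambda\|\theta\|_{\Sigma',r}^2\big),\qquad\|\Gamma\|_F\le2rK(\sqrt p+\lambda).$$

*Proof.* Take $B$ and $B'$ from Lemma 2. Let $A_i'$ be the set that the lemma gives for $\Sigma'$ and the support of $b_i$. Let $A_j$ be the set it gives for $\Sigma$ and the support of $b'_j$. Put $U=BB'^{-1}$. Row $i$ of $U$ lists the coefficients of $b_i$ in the basis $(b'_j)$, so it is supported on $A'_i$. Likewise, row $j$ of $U^{-1}$ is supported on $A_j$.

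(i) The eigenvalues $\gamma_i$ of $\Gamma$ satisfy $J=\sum_i(\gamma_i-1)^2/\gamma_i$. Thus $\gamma_i\le J+2$ and $\sum_i(\gamma_i-1)^2\le J(J+2)$, which gives the first two bounds. Next set
$$R=B(\Sigma'-\Sigma)B'^\top=U-(U^{-1})^\top,\qquad x=B\theta,\qquad x'=B'\theta .$$
Expanding shows that $\|R\|_F^2=J$ and $x^\top Rx'=\|x\|^2-\|x'\|^2$.

Let $R_1$ keep the entries $(i,j)$ of $R$ with $j\in A'_i$, and put $R_2=R-R_1$. Then column $j$ of $R_2$ is supported on $A_j$. Apply the Cauchy–Schwarz inequality to each row of $R_1$ and each column of $R_2$. By (A.1),
$$\|R_1x'\|\le\sqrt J\,\|\theta\|_{\Sigma',r},\qquad\|R_2^\top x\|\le\sqrt J\,\|\theta\|_{\Sigma,r}.$$
Therefore
$$\big|\|x\|^2-\|x'\|^2\big|\le\sqrt J\,\big(\|x\|\,\|\theta\|_{\Sigma',r}+\|x'\|\,\|\theta\|_{\Sigma,r}\big).$$
For $\theta\neq0$, dividing by $\|x\|+\|x'\|$ proves (A.2).

(ii) Put $A=A'_i$ and $W=\Sigma_A^{-1/2}\Sigma_A'^{1/2}$. Row $i$ of $R_1$ has norm at most
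$$\|\Sigma_A^{-1/2}(\Sigma'_A-\Sigma_A)\Sigma_A'^{-1/2}\|_{\rm op}=\|W-(W^{-1})^\top\|_{\rm op}\le2\sinh(\epsilon/2),$$
because the singular values of $W$ lie in $[e^{-\epsilon/2},e^{\epsilon/2}]$. The same bound holds for each column of $R_2$. Hence $J\le8p\sinh^2(\epsilon/2)\le3p\epsilon^2$.

(iii) Let $t=\lfloor u/s\rfloor\ge u/(2s)$. Fix $j$, let $I$ index the $t$ largest absolute entries in column $j$ of $U$, and put $f=\sum_{i\in I}U_{ij}b_i$. This vector has at most $u$ nonzero coordinates. Since $U_{ij}=b_i^\top\Sigma'b'_j$,
$$\sum_{i\in I}U_{ij}^2=f^\top\Sigma'b_j'\le(f^\top\Sigma'f)^{1/2}\le\Big(K\sum_{i\in I}U_{ij}^2\Big)^{1/2}.$$
So these entries have squared sum at most $K$, and every other entry of the column has square at most $K/t$.

Write $U=U_0+U_1$, where $U_0$ keeps the selected entries of every column. Each row of $U$ has at most $r$ nonzero entries, so
$$\|U_0\|_{\rm op}^2\le rK,\qquad\|U_1\|_F^2\le prK/t\le rK\lambda .$$
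As in (i), $\|U_1x'\|\le\|U_1\|_F\|\theta\|_{\Sigma',r}$. The first claim now follows from $x=Ux'$.

By symmetry, $V=U^{-1}$ splits as $V_0+V_1$ with the same bounds. The matrix $\Gamma$ has the same eigenvalues as $V^\top V$, and $V^\top V\preceq2rKI_p+2V_1^\top V_1$. This proves the second claim. ∎

**Lemma 4.** *Assume (C1). Consider the test (2.2) with $M(z)=\|z\|_{S,v}^2$, where $v\log p=o(n)$, and $Q(z)=z^\top\hat\Omega z$, where $\hat\Omega\succ0$ depends only on $Z_1,\dots,Z_m$. Put*
$$G=\Sigma^{1/2}\hat\Omega\Sigma^{1/2},\qquad\tau=\theta^\top\hat\Omega\theta .$$
*There is an absolute constant $C_1$ such that the following hold along any sequence of parameters.*

*(i) If $\|\theta\|_{\Sigma,v}^2>C_1v\log p$, the power tends to one, whatever $Q$ is.*

*(ii) If $\tau/\|G\|_F\to\infty$ in probability, the power tends to one.*

*(iii) If $\|G-I_p\|_F=o_P(\sqrt p)$ and $\tau\ge h\sqrt{2p}-o_P(\sqrt p)$, the lower limit of the power is at least $\Phi(h-z_\alpha)$. This remains true if $Q$ is perturbed by $o_P(\sqrt p+\tau)$ at $Z_0$ and by identically distributed $o_P(\sqrt p)$ terms at $Z_l$, $l\in\mathcal R$.*

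*Proof.* On the event of Lemma 1, the norms $\|\cdot\|_{S,v}$ and $\|\cdot\|_{\Sigma,v}$ agree within a factor of two. The triangle inequality then gives $M(Z_0)>\max_{l\in\mathcal R}M(Z_l)$ if $C_1$ is large. This proves (i).

Let $g_l=\Sigma^{-1/2}(Z_l-\mathbb EZ_l)$. Then
$$Q(Z_l)=g_l^\top Gg_l\quad(l\in\mathcal R),\qquad Q(Z_0)=g_0^\top Gg_0+\tau+\zeta .$$
Given $Z_1,\dots,Z_m$, each form $g_l^\top Gg_l$ has mean $\operatorname{tr}G$ and variance $2\|G\|_F^2$. The cross term $\zeta$ has mean zero and variance at most $4\|G\|_{\rm op}\tau$.

In case (ii), Chebyshev's inequality shows that $Q(Z_0)>\operatorname{tr}G+\tau/2$ with probability tending to one. The expected proportion of reference values above this threshold tends to zero. Hence the test rejects with probability tending to one.

In case (iii), $g_l^\top Gg_l-\operatorname{tr}G=\|g_l\|^2-p+o_P(\sqrt p)$ and $\zeta=o_P(\sqrt p+\tau)$. The permitted perturbations are absorbed into these errors. For each $\varepsilon>0$, the expected proportion of reference values with error above $\varepsilon\sqrt p$ tends to zero.

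Fix $t>z_\alpha$. It follows that the proportion of reference values above $\operatorname{tr}G+t\sqrt{2p}$ converges in probability to $1-\Phi(t)<\alpha$. Also, $Q(Z_0)$ exceeds this threshold with probability at least $\Phi(h-t)-o(1)$. Let $t\downarrow z_\alpha$. ∎

To prove a uniform power statement, it suffices to treat an arbitrary sequence of alternatives. By Lemma 4(i), and by passing to subsequences, we may always assume
$$\|\theta\|_{\Sigma,v}^2\le C_1v\log p. \tag{A.3}$$
For oracle power only the lower limit needs proof, since no level-$\alpha$ test exceeds (1.2) in the worst case.

## Appendix B: Proofs of Theorems 2.1, 2.2 and 2.3

### B.1 Proof of Theorem 2.1

**Lemma 5.** *There is an absolute $\epsilon_0>0$ with the following property. If $\Sigma\in\mathcal T_1$ and $\operatorname{dist}_3(S,\Sigma)\le\epsilon\le\epsilon_0$, then the form $Q$ in (2.1) is positive definite and, with $G$ as in Lemma 4,*
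$$\big|\sqrt{Q(\theta)}-\|\theta\|_\Sigma\big|\le C\epsilon\sqrt{p\log p}\,\|\theta\|_{\Sigma,2}\quad\text{for all }\theta,\qquad\|G-I_p\|_F\le C(1+p\epsilon^2).$$

*Proof.* Complete the true forest to a spanning tree $E$ by adding edges of zero correlation. The statement is invariant under rescaling and changing the signs of coordinates. We may thus assume unit variances and correlations $\rho_{ij}\in[0,1)$ for $i\neq j$. Correlations multiply along paths of $E$, so $d_{ij}=-\log\rho_{ij}\in(0,\infty]$ is additive along them.

Let $\Sigma'\in\mathcal T_1$ be the Markov model on $\hat E$ with unit variances and the *true* correlations on the edges of $\hat E$. Define $\rho'$ and $d'$ accordingly. By the triangle inequality $d'\ge d$, with equality on $\hat E$.

**Step 1: each true edge has a close substitute.** Fix $e=ab\in E$. The $\hat E$-path from $a$ to $b$ contains an edge $ij$ joining the two components of $E\setminus\{e\}$, with $i$ on the side of $a$. Since $\hat E$ is a maximum spanning tree, the absolute sample correlation of $ij$ is at least that of $ab$. We claim that, with $\eta=C\epsilon^2$,
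$$\rho_e^2-\rho_{ij}^2\le\eta(1-\rho_e^2). \tag{B.1}$$

We use the chain-rule argument of Bhattacharyya et al. (2021) and Wang et al. (2024). Write $\ell=-\log(1-\rho^2)$ for ordinary and partial correlations. For both $\Sigma$ and $S$,
$$\ell_{ab}-\ell_{ij}=(\ell_{ab\cdot j}+\ell_{aj\cdot i})-(\ell_{aj\cdot b}+\ell_{ij\cdot a}). \tag{B.2}$$
The terms on $\{a,b,j\}$ are omitted if $j=b$, and those on $\{i,a,j\}$ are omitted if $i=a$.

A partial correlation is minus a normalized entry of the inverse of a $3\times3$ marginal. Its values under $S$ and $\Sigma$ therefore differ by at most $C\epsilon$. The second bracket in (B.2) vanishes for $\Sigma$ by the Markov property, so it is at most $C\epsilon^2$ for $S$. The left side is nonpositive for $S$. Hence the first bracket is at most $C\epsilon^2$ for $S$, and then also for $\Sigma$. Thus $\log\{(1-\rho_{ij}^2)/(1-\rho_e^2)\}\le C\epsilon^2$, which gives (B.1). Choose $\epsilon_0$ so that $\eta\le1/12$.

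**Step 2: strong edges are only slightly stretched.** Call $e\in E$ strong if $\rho_e^2\ge6\eta$. For such an edge put
$$t_e=\eta(1-\rho_e^2)/\rho_e^2\le\min(1/6,\ d_e/3).$$
We show by induction on increasing $d_e$ that
$$d'_e\le d_e+3t_e\le2d_e. \tag{B.3}$$
With $ij$ as in Step 1, put $x=d_{ia}+d_{bj}$, where $d_{aa}=0$. By (B.1), $1-e^{-2x}\le t_e$, so $x\le t_e<d_e$. Every edge on the $E$-paths from $i$ to $a$ and from $b$ to $j$ is therefore shorter than $e$, and hence strong. The induction hypothesis gives $d'_{ia}+d'_{bj}\le2x$. Since $d'_{ij}=d_{ij}=d_e+x$, the triangle inequality for $d'$ proves (B.3).

**Step 3: both divergences are small.** A tree precision matrix is the sum of the outer products of its standardized residual vectors, each variable being regressed on its parent. This representation gives $\operatorname{tr}(\Sigma'^{-1}\Sigma)=p$ and
$$J=\operatorname{tr}(\Sigma^{-1}\Sigma')-p=\sum_{e\in E}\frac{2\rho_e(\rho_e-\rho'_e)}{1-\rho_e^2}.$$
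A strong edge contributes at most $6\eta$, because $\rho_e-\rho'_e\le3t_e\rho_e$ by (B.3). Any other edge contributes at most $2\rho_e^2/(1-\rho_e^2)\le24\eta$. Hence $J\le Cp\epsilon^2$.

**Step 4: pairs control the local norms.** In a tree model, enlarge a set $I$ by the branch vertices of the smallest subtree containing it. The enlarged set has at most $2|I|$ elements, and its marginal is again a tree model. Its squared Mahalanobis norm is thus a sum of at most $2|I|$ squared standardized residuals, each involving at most two coordinates. Therefore $\|\theta\|_{\Sigma,r}^2\le2r\|\theta\|_{\Sigma,2}^2$, and likewise for $\Sigma'$.

Moreover, $0\le\rho'_{ij}\le\rho_{ij}$ implies $\Sigma'_{\{i,j\}}\succeq\frac12\Sigma_{\{i,j\}}$. Since $r\le C\log p$ for $k=1$, inequality (A.2) yields
$$\big|\,\|\theta\|_\Sigma-\|\theta\|_{\Sigma'}\big|\le C\epsilon\sqrt{p\log p}\,\|\theta\|_{\Sigma,2}. \tag{B.4}$$

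**Step 5: estimation of the coefficients.** Root $\hat E$. Let $\tilde B$ and $\hat B$ have as rows the standardized residual vectors on this tree, computed from $\Sigma$ and $S$ respectively. Then $\Sigma'^{-1}=\tilde B^\top\tilde B$ and $Q(z)=\|\hat Bz\|^2$.

Corresponding rows come from Gram–Schmidt orthonormalization in a space of dimension at most two, for inner products that agree within a factor $e^{\epsilon}$. Thus $(\hat b_i-\tilde b_i)^\top\Sigma(\hat b_i-\tilde b_i)\le C\epsilon^2$. It follows that
$$\|(\hat B-\tilde B)\theta\|\le C\epsilon\sqrt p\,\|\theta\|_{\Sigma,2}.$$
Together with (B.4), this proves the first bound.

Finally, $G=(P+H)^\top(P+H)$, where $P=\tilde B\Sigma^{1/2}$ and $\|H\|_F^2\le Cp\epsilon^2$. By Lemma 3(i),
$$\|G-I_p\|_F\le J+1+2\sqrt{J+2}\,\|H\|_F+\|H\|_F^2\le C(1+p\epsilon^2).\qquad∎$$

To prove the theorem, put $\Lambda_1=p\log^3p/n$ and assume (A.3) with $v=2$. By Lemmas 1 and 5, with probability tending to one,
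$$\sqrt\tau\ge\|\theta\|_\Sigma-C\sqrt{\Lambda_1},\qquad\|G-I_p\|_F\le C(1+\Lambda_1). \tag{B.5}$$
In part (i), $\Lambda_1=o(\sqrt p)$, so Lemma 4(iii) applies. In part (ii), $\tau\ge\Delta/2$ and $\|G\|_F\le C(\sqrt p+\Lambda_1)$ with probability tending to one, so Lemma 4(ii) applies. ∎

### B.2 Proof of Theorem 2.2

Along a subsequence with $p\le n^2$, we have $\Delta=o(\sqrt p)$. The claim then follows from the oracle bound (1.2) by letting $h\downarrow0$. We may therefore assume $p>n^2$ and $\Delta=o(p/n)$.

**Step 1: the priors.** Fix $\gamma\in(0,1)$ and set
$$a=\lfloor\sqrt{\gamma p}/2\rfloor,\qquad g=\lfloor p/(2a)\rfloor,\qquad q=\lfloor p/2\rfloor,\qquad\delta^2=\gamma/(4n).$$
Then $a/g\to\gamma/2$ and $q/a^2\to2/\gamma$.

Form $a$ groups of $g$ coordinates, and designate $q$ other coordinates as leaves. Choose one hub uniformly and independently in each group. Independently, each leaf is left isolated with probability $1/2$, and is otherwise attached to a uniformly chosen hub.

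Let $\xi_1,\dots,\xi_p$ be independent standard normal variables. Let $\Sigma$ be the covariance matrix of the vector whose $j$th coordinate is $\xi_j+\delta\xi_c$ if $j$ is attached to hub $c$, and is $\xi_j$ otherwise. Its graph is a union of stars.

The null prior takes this random $\Sigma$ and $\theta=0$. The alternative prior takes the same $\Sigma$, with $\theta_c=1$ at the hubs and $\theta_j=0$ elsewhere. Under the alternative prior, with probability tending to one,
$$\|\theta\|_\Sigma^2=a+\delta^2\,\#\{\text{attached leaves}\}\ge\frac{\gamma p}{20n}\ge\Delta. \tag{B.6}$$

**Step 2: the mixtures.** Arrange $Z_0,\dots,Z_{n-1}$ as the rows of a matrix, and let $\phi$ be the standard normal density on $\mathbb R^n$. Coordinates outside the groups and leaves are independent noise and can be ignored.

The column of hub $t$ is $y_t+e$, where $y_t\sim\phi$. Here $e=0$ under the null and $e=(1,0,\dots,0)^\top$ under the alternative. Given $y=(y_1,\dots,y_a)$, the array $W$ of leaf columns has density $F_y=f_y^{\otimes q}$, where
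$$f_y(w)=\frac12\phi(w)+\frac1{2a}\sum_{t=1}^a\phi(w-\delta y_t).$$

Condition every $y_t$ on $\|y_t\|^2\le4n$. By the chi-square Chernoff bound and (C1), this changes either mixture by at most $ae^{-0.8n}\to0$ in total variation. Write $\pi\le2\phi$ for the conditioned density and $P$ for either resulting mixture. The marginal law $P_W$ is the same under both hypotheses.

Let $V_t$ be the array of columns in group $t$, and let $\nu=\phi^{\otimes g}$. We show that both mixtures are close to $P_W\otimes\nu^{\otimes a}$.

**Step 3: one hub has a bounded effect on the leaves.** Suppose $y$ and $\tilde y$ satisfy the norm constraints and differ only in component $t$. We have $f_{\tilde y}\ge\phi/2$ and
$$\int\frac{\{\phi(w-\delta y_t)-\phi(w)\}^2}{\phi(w)}\,dw=e^{\delta^2\|y_t\|^2}-1\le2\gamma,$$
and likewise for $\tilde y_t$. Therefore $\chi^2(f_y\,\|\,f_{\tilde y})\le4\gamma/a^2$. For large $n$,
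$$\int F_y^2/F_{\tilde y}\le\exp(4\gamma q/a^2)\le\exp(9). \tag{B.7}$$

**Step 4: the hub is hidden in its group.** Condition on $y_{-t}=(y_{t'})_{t'\ne t}$, and put $\bar F=\int F_y\,\pi(y_t)\,dy_t$. The density of $(V_t,W)$ relative to $\nu\otimes\bar F$ is $g^{-1}\sum_{c=1}^gL(v_c,W)$, where $v_1,\dots,v_g$ are the columns of $V_t$ and
$$L(v,W)=\frac{\pi(v-e)}{\phi(v)}\,\frac{F_{(y_{-t},\,v-e)}(W)}{\bar F(W)}.$$
Under $\nu\otimes\bar F$ and given $W$, the $g$ summands are independent with mean one. Jensen's inequality gives $1/\bar F\le\int\pi(\tilde y_t)/F_{\tilde y}\,d\tilde y_t$. By (B.7), the Kullback–Leibler divergence, which is at most the $\chi^2$ divergence, satisfies
$$\mathrm{KL}(P_{V_t,W\mid y_{-t}}\,\|\,\nu\otimes\bar F)\le\frac{\mathbb EL^2}{g}\le\frac{\exp(9)}g\int\frac{\pi(v-e)^2}{\phi(v)}\,dv\le\frac Cg. \tag{B.8}$$

**Step 5: combining the groups.** Given $y_{-t}$, the arrays $V_1,\dots,V_{t-1}$ are independent of $(V_t,W)$. The chain rule, convexity of the divergence and (B.8) give
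$$\begin{aligned}
\mathrm{KL}(P\,\|\,P_W\otimes\nu^{\otimes a})&=\sum_{t=1}^a\mathbb E\,\mathrm{KL}(P_{V_t\mid W,V_1,\dots,V_{t-1}}\,\|\,\nu)\\
&\le\sum_{t=1}^a\mathbb E\,\mathrm{KL}(P_{V_t\mid W,y_{-t}}\,\|\,\nu)\le\frac{Ca}g\le C\gamma .
\end{aligned}$$
By Pinsker's inequality and the triangle inequality, the null and alternative mixtures are within $C\sqrt\gamma+o(1)$ in total variation. In view of (B.6), every level-$\alpha$ test has worst-case power at most $\alpha+C\sqrt\gamma+o(1)$. Let $\gamma\downarrow0$. ∎

### B.3 Proof of Theorem 2.3

Root $E$ and write $i^-$ for the parent of $i$. Take three disjoint parts of $Z_1,\dots,Z_m$, each of size $m_0=\lfloor m/3\rfloor$. Regress coordinate $i$ on coordinate $i^-$ through the origin. Let $\hat\beta_i^{(1)}$ and $\hat\beta_i^{(2)}$ be the slopes from the first two parts, and let $\hat v_i$ be the mean squared residual from the third. At the root, the terms involving a parent are omitted.

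Use (2.2) with $M$ as in (2.1) and
$$Q(z)=\sum_{i=1}^p\frac{(z_i-\hat\beta_i^{(1)}z_{i^-})(z_i-\hat\beta_i^{(2)}z_{i^-})}{\hat v_i}.$$
Using independent estimates in the two factors is the cross-fitting device of Newey and Robins (2018). The level is at most $\alpha$ by Section 2.1.

By scale invariance, assume unit variances. Let $\beta_i$ and $v_i$ be the true slopes and residual variances, and put
$$x_i(z)=\frac{z_i-\beta_iz_{i^-}}{\sqrt{v_i}},\qquad w_i=\frac{v_i}{\hat v_i},\qquad\eta_i^{(b)}=\frac{\beta_i-\hat\beta_i^{(b)}}{\sqrt{v_i}}\quad(b=1,2).$$
The argument of Lemma 1 gives $\max_i|w_i-1|=o_P(1)$. Thus, for $\|\theta\|_\Sigma^2\ge h\sqrt{2p}$, the form $Q_0(z)=\sum_iw_ix_i(z)^2$ meets the conditions of Lemma 4(iii), with $\tau=\{1+o_P(1)\}\|\theta\|_\Sigma^2$.

Order the vertices so that parents precede children. For each $b$, the $\eta_i^{(b)}$ are martingale differences with variance $1/(m_0-2)$. The two sequences are independent of each other and of $w$. Hence, for fixed $z$,
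$$\mathbb E\big[\{Q(z)-Q_0(z)\}^2\mid w\big]\le C\max_iw_i^2\left(\frac{\|z\|_\Sigma^2\|z\|_\infty^2}{n}+\frac{p\|z\|_\infty^4}{n^2}\right).$$

Assume (A.3) with $v=2$. For $l\in\{0\}\cup\mathcal R$, we have $\|Z_l\|_\infty^2=O_P(\log p)=o_P(n)$ and $\|Z_l\|_\Sigma^2=O_P(p+\|\mathbb EZ_l\|_\Sigma^2)$. Therefore $Q-Q_0$ is $o_P(\sqrt p+\tau)$ at $Z_0$ and $o_P(\sqrt p)$ at each reference vector. The last assertion of Lemma 4(iii) finishes the proof. ∎

## Appendix C: Proofs of Theorems 2.4 and 3.1

### C.1 Proof of Theorem 2.4

We have $r\le Ck^2\log p$, so (C2) gives $r\log p=o(n)$. Assume (A.3) with $v=r$. The bounds below hold with probability tending to one.

**Parts (i) and (ii).** Since $\Sigma\in\mathcal T_k$, the definition of $\hat\Sigma$ and Lemma 1 give
$$\operatorname{dist}_r(\hat\Sigma,\Sigma)\le2\operatorname{dist}_r(S,\Sigma)+1/n\le C\sqrt{r\log p/n}\to0.$$
Apply Lemma 3 with $\Sigma'=\hat\Sigma$. Then $J\le Cpr\log p/n$, and both squared local norms in (A.2) are at most $Cr\log p$. Since $pr^2\log^2p/n\le C\Lambda$, we obtain (B.5) with $\Lambda$ in place of $\Lambda_1$. Lemma 4 gives both claims, as in Appendix B.1.

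**Part (iii).** Here $u\log p=o(n)$, and (C2) gives $u\ge r$ for large $n$. Choose $\Sigma_0\in\mathcal T_k$ with $\kappa^{-1}\Sigma_0\preceq\Sigma\preceq\kappa\Sigma_0$. By Lemma 1, $\operatorname{dist}_u(S,\Sigma_0)\le\log\kappa+o(1)$. Hence $\operatorname{dist}_u(\hat\Sigma,\Sigma_0)\le\log K$ with $K=2\kappa^2$, and
$$\|\theta\|_{\hat\Sigma,r}^2\le K\kappa\|\theta\|_{\Sigma,r}^2\le C\kappa^3r\log p.$$

Apply Lemma 3(iii) to $(\Sigma_0,\hat\Sigma)$. Replacing $\Sigma_0$ by $\Sigma$ costs a factor $\kappa$ in each conclusion. With $\lambda\le Ckp\log^2p/n$, this gives
$$\|\theta\|_\Sigma^2\le C\kappa^3r\,\tau+C\kappa^6r^2\lambda\log p,\qquad\|G\|_F\le C\kappa^3r(\sqrt p+\lambda).$$
Finally,
$$r^2(\sqrt p+\lambda\log p)\le C(k\log p)^5(\sqrt p+p/n).$$
The assumption on $\Delta$ therefore implies $\tau/\|G\|_F\to\infty$ in probability, and Lemma 4(ii) applies. ∎

### C.2 Proof of Theorem 3.1

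The vectors $Z_0,\dots,Z_{n-1}$ have the same joint law as in Section 2. The level guarantee and Theorems 2.1, 2.3 and 2.4 therefore carry over.

For the lower bound, restrict the means by $n_1\mu_1+n_2\mu_2=0$. The grand mean, multiplied by $\sqrt{n_1+n_2}$, is then one more independent $N(0,\Sigma)$ vector. The restricted experiment is the one-sample experiment with $n+1$ observations. Appendix B.2 uses only $p\to\infty$ and $\log p=o(n)$, so it applies with $n+1$ in place of $n$. ∎
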